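# Regret of the Oracle in Constrained Linear Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in adaptive Model Predictive Control (MPC) is often measured against an oracle MPC that knows the dynamics. We determine how much the finite horizon $N$ costs such an oracle, compared with the best safe policy. The system is linear with hard convex constraints, and the oracle minimizes an expected quadratic cost over feedback policies. We assume a positive definite state cost, a linear feedback that is safe with a margin, and bounded i.i.d. disturbances that fall in the interior of their known bound with positive probability. We prove that the regret after $T$ steps is $O\big(1+\frac TN e^{-cN/(1+\mathcal I^{1/3})}\big)$, where $\mathcal I\le\infty$ is the Fisher information of the disturbance. The long-run loss per step is thus always $O(1/N)$, and we show that it is exponentially small for every disturbance with a density. A family of systems with one state and polytopic constraints shows that the rate $1/N$ and the time scale $\mathcal I^{1/3}$ are both sharp in the worst case. Advancing the end of the horizon only every $N/2$ steps improves the worst-case loss to $\Theta(1/N^2)$.

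## 1. Introduction

For the online Linear Quadratic Regulator, regret has an unambiguous meaning. A controller that knows the system can apply the optimal policy, and the best achievable regret against it is of order $\sqrt T$, up to logarithms (Abbasi-Yadkori & Szepesvári, 2011; Simchowitz & Foster, 2020).

Under state and input constraints, the optimal policy has no closed form, and substitutes serve as benchmarks. Schiffer & Janson (2025) use truncated linear controllers. Tranos & Proutiere (2023) set out to minimize the long-run average cost of a constrained linear system, and compare their adaptive algorithm with an oracle MPC. The regret against the best safe policy is then the sum of two terms: the regret of the learner against the oracle, and the regret of the oracle itself. Learning cannot reduce the second term. To control it, one must know how long the horizon should be.

Without inequality constraints, the loss of stochastic MPC is exponentially small in $N$ (Shin, Na & Anitescu, 2022). With constraints, the exponential decay of sensitivity of Shin, Anitescu & Zavala (2022) requires uniform linear independence of the active constraints, and decay can fail otherwise (Lin et al., 2022). Other analyses bound the average cost by a constant determined by the terminal controller, which does not improve with $N$ (Chatterjee & Lygeros, 2015; Lorenzen et al., 2017). Schießl et al. (2024, 2026) derive near-optimality from turnpike or dissipativity properties. Hernández-Lerma & Lasserre (1990) obtain geometric bounds under an ergodicity condition that is uniform over the controls. Such a condition typically fails when the disturbance is bounded and the controller can keep two states apart.

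Here we find the worst-case dependence on $N$ without assuming linear independence, ergodicity or a turnpike property. The loss per step is at most of order $1/N$, and it decays exponentially once $N$ exceeds the cube root of the Fisher information (Theorem 4.1). The constants do not depend explicitly on the dimensions or on the system matrices. Theorem 5.1 shows that neither the polynomial rate nor the order of the exponential rate can be improved. It also shows that the usual practice of shifting the horizon at every step costs a factor $N$ in the worst case. We are not aware of earlier matching bounds for this problem.

The oracle of Tranos & Proutiere minimizes a nominal cost over open-loop corrections to a linear feedback. Ours minimizes the expected cost over all feedback policies, so that the horizon is its only approximation. Our bounds concern this second scheme, and we do not analyze a learning algorithm.

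The proofs draw on several known ideas. Lemma 3.1 is a convex interpolation of the kind used in set-theoretic control (Blanchini & Miani, 2008). Lemma 4.3 builds on the value-loss argument of stochastic turnpike theory (Brock & Majumdar, 1978). Lemma 4.4 is a finite-difference analogue of the Bismut–Elworthy–Li formula (Elworthy & Li, 1994). Müller & Grüne (2016) observed that periodic behavior can hurt one-step MPC and that multi-step schemes can remedy it.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball and $\oplus$ for the Minkowski sum. Functions equal $+\infty$ outside their domain. The span of $f$ is $\operatorname{sp}f=\sup f-\inf f$, taken over its domain. Expectation given $w_0,\dots,w_{t-1}$ is denoted by $\mathbb E_t$.

## 2. Problem Setting

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with constraints $(x_t,u_t)\in\mathcal C$ and stage cost $\ell(x,u)=x^\top Qx+u^\top Ru$.

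**Assumption 2.1 (Constraints and cost).** The set $\mathcal C\subset D\mathcal B$ is compact and convex. We have $R\succeq0$ and $\lambda_{\min}(Q)\ge\mu>0$.

**Assumption 2.2 (Additive disturbance).** The $w_t$ are i.i.d. with values in a compact convex set $\mathcal W$. For some $r_0,p_0>0$, we have $\mathbb P(w_t+r_0\mathcal B\subset\mathcal W)\ge p_0$.

The last condition holds if the support lies in the interior of $\mathcal W$. It also holds whenever the law of $w_t$ is not singular with respect to Lebesgue measure, since the boundary of $\mathcal W$ is a null set.

**Assumption 2.3 (Strictly safe controller).** There are a gain $K$, a nonempty compact convex set $\mathcal X_f$ and $\gamma>0$ such that $(x,Kx)\in\mathcal C$ for all $x\in\mathcal X_f$, and
$$(A+BK)\mathcal X_f\oplus\mathcal W\oplus\gamma\mathcal B\subset\mathcal X_f .$$

Fix a terminal weight $P\succeq0$. Let $\bar\ell$ bound both $\ell$ on $\mathcal C$ and $x^\top Px$ on $\mathcal X_f$. We call $D,\bar\ell,\mu,\gamma,r_0,p_0$ the *problem constants*. In Sections 3 and 4, $C$ and $c$ denote positive numbers that depend only on them, unless stated otherwise. The bounds are therefore uniform over any set of candidate systems that share these constants.

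If $w_t$ has a density $g$, let
$$\mathcal I=\sup_{d\ne0}\frac4{\|d\|^2}\int\Big(\sqrt{g(w+d)}-\sqrt{g(w)}\Big)^2dw ,$$
and otherwise let $\mathcal I=\infty$. When $\sqrt g$ has a square-integrable weak gradient, $\mathcal I$ is the largest eigenvalue of the Fisher information matrix for location.

A causal policy is *safe* if it satisfies the constraints at all times, for every disturbance sequence in $\mathcal W$. The regret of a safe policy $\pi$ from the initial state $x_0$ is
$$R_T(\pi)=\mathbb E\sum_{t<T}\ell(x_t^\pi,u_t^\pi)-\inf_{\pi'\text{ safe}}\mathbb E\sum_{t<T}\ell(x_t^{\pi'},u_t^{\pi'}).$$

## 3. Model Predictive Control

### 3.1 The MPC problem

For a set $\mathcal S$, let $\operatorname{Pre}\mathcal S$ be the set of $x$ for which some $u$ satisfies $(x,u)\in\mathcal C$ and $Ax+Bu+\mathcal W\subset\mathcal S$. This map is monotone and preserves compactness and convexity. Call $\mathcal S$ *invariant* if $\mathcal S\subset\operatorname{Pre}\mathcal S$.

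Unions and closed convex hulls of invariant sets are invariant. Hence there is a largest invariant set $\mathcal X_\infty$, which is compact and convex and equals $\operatorname{Pre}\mathcal X_\infty$. The states reachable under a safe policy form an invariant set, so every safe policy satisfies
$$(x_t,u_t)\in\mathcal C,\qquad Ax_t+Bu_t+\mathcal W\subset\mathcal X_\infty. \tag{1}$$

*Remark.* We use no other property of the competing policies. If $\mathcal W$ is the convex hull of the support of $w_t$, then (1) holds almost surely for every policy that meets the constraints almost surely. Indeed, the closed convex hull of the supports of all the $x_t$ is then invariant. Theorem 4.1 therefore also covers almost-sure constraints.

Let $\mathcal F$ be the class of convex, lower semicontinuous functions of finite span whose domain is compact, invariant and contains $\mathcal X_f$. For $f\in\mathcal F$, define
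$$(\mathcal Tf)(x)=\min\big\{\ell(x,u)+\mathbb Ef(Ax+Bu+w):\ (x,u)\in\mathcal C,\ Ax+Bu+\mathcal W\subset\operatorname{dom}f\big\}.$$
By Fatou's lemma and compactness, $\mathcal Tf\in\mathcal F$ and a Borel minimizer exists. The operator $\mathcal T$ is monotone and commutes with the addition of constants.

Let $V_0(x)=x^\top Px$ on $\mathcal X_f$, and let $V_k=\mathcal T^kV_0$. This is the value of the $k$-step problem with terminal set $\mathcal X_f$. Its domain $\mathcal X_k=\operatorname{Pre}^k\mathcal X_f$ increases with $k$. Let $\kappa_k(x)$ be a Borel minimizer in $(\mathcal TV_{k-1})(x)$. For $1\le M\le N$, the policy $\pi_{N,M}$ applies
$$u_t=\kappa_{N-(t\bmod M)}(x_t).$$
Thus $\pi_{N,1}$ is ordinary receding-horizon MPC, and $\pi_{N,M}$ advances the end of the horizon once every $M$ steps. Since $\kappa_k$ steers $\mathcal X_k$ into $\mathcal X_{k-1}\subset\mathcal X_N$, these policies are recursively feasible and safe from every $x_0\in\mathcal X_N$.

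### 3.2 Blending with the safe controller

Let $\rho=2D/(2D+\gamma)$.

**Lemma 3.1.** *Let $(x',u')$ satisfy (1), let $x''\in\mathcal X_f$, and let $\beta,\beta^+\in(0,1]$ with $\rho\le\beta/\beta^+\le1/\rho$. Set $(x,u)=(1-\beta)(x',u')+\beta(x'',Kx'')$. Then $(x,u)\in\mathcal C$, $\ell(x,u)\le\ell(x',u')+\beta\bar\ell$, and for all $w\in\mathcal W$,*
$$Ax+Bu+w\in(1-\beta^+)(Ax'+Bu'+w)+\beta^+\mathcal X_f .$$

*Proof.* The first two claims follow from convexity. Put $a=Ax'+Bu'+w$ and $b=(A+BK)x''+w$. The next state is
$$(1-\beta)a+\beta b=(1-\beta^+)a+\beta^+\big[b+(1-\beta/\beta^+)(a-b)\big].$$
The bracket is within distance $\gamma$ of $b$, so it lies in $\mathcal X_f$. ∎

Induction with $\beta=\rho^{k+1}$ and $\beta^+=\rho^k$ gives $(1-\rho^k)\mathcal X_\infty\oplus\rho^k\mathcal X_f\subset\mathcal X_k$. Hence
$$\mathcal X_\infty\subset\mathcal X_k\oplus2D\rho^k\mathcal B. \tag{2}$$
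Define the convex set $\Omega=\{x:x+r_0\mathcal B\subset\mathcal X_\infty\}$, and let $k_0$ be the least positive integer with $2D\rho^{k_0}\le r_0/2$. Comparing support functions in (2) gives
$$\Omega\oplus\tfrac{r_0}2\mathcal B\subset\mathcal X_{k_0}. \tag{3}$$

Call a time $t\ge1$ *good* if $w_{t-1}+r_0\mathcal B\subset\mathcal W$. Each time is good with probability at least $p_0$, independently of the past. At a good time, every trajectory satisfying (1) is in $\Omega$. In particular, $\Omega$ is nonempty.

Value functions may be very steep near the boundary of their domain. We will only use their slopes on $\Omega$, through the following consequence of convexity:
$$x+r\mathcal B\subset\operatorname{dom}f\quad\Longrightarrow\quad f(x)-f(x')\le\frac{\operatorname{sp}f}{r}\|x-x'\|\quad\text{for all }x'. \tag{4}$$

**Lemma 3.2.** *There is $C_0$, depending only on the problem constants, such that $\operatorname{sp}\mathcal T^kf\le\operatorname{sp}f+C_0$ for all $f\in\mathcal F$ and $k\ge0$.*

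*Proof.* Write $f_k=\mathcal T^kf$. Since $\ell\ge0$, the number $\inf f_k$ is nondecreasing in $k$. Let
$$e_k(\beta)=\sup\{f_k((1-\beta)x'+\beta x'')-f_k(x'):x'\in\operatorname{dom}f_k,\ x''\in\mathcal X_f\}.$$
Lemma 3.1, applied with an optimal $u'$, gives $e_{k+1}(\beta)\le\beta\bar\ell+e_k(\rho\beta)$. Also $e_0\le\operatorname{sp}f$. Therefore
$$\sup_{\mathcal X_f}f_k-\inf f_k=e_k(1)\le\operatorname{sp}f+\bar\ell/(1-\rho).$$

Put $E=\operatorname{sp}f+\bar\ell/(1-\rho)+k_0\bar\ell$. For $k\le k_0$, we have $\operatorname{sp}f_k\le\operatorname{sp}f+k\bar\ell\le E$. By (3), every state of $\Omega$ can be steered into $\mathcal X_f$ in $k_0$ steps. So for $k\ge k_0$, we have $f_k\le\inf f_k+E$ on $\Omega$. Every feasible input leads to $\Omega$ with probability at least $p_0$, so
$$\operatorname{sp}f_{k+1}-E\le\bar\ell+(1-p_0)(\operatorname{sp}f_k-E)_+\qquad(k\ge k_0).$$
It follows that $\operatorname{sp}f_k\le E+\bar\ell/p_0$ for all $k$. ∎

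## 4. Regret Analysis

In the bounds below, the exponential factor equals one when $\mathcal I=\infty$.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for all $1\le M\le N/2$, $x_0\in\mathcal X_N$ and $T\ge1$,*
$$R_T(\pi_{N,M})\le CM+\frac{CT}{MN}\exp\Big(-\frac{cN}{1+\mathcal I^{1/3}}\Big).$$
*If the law of $w_t$ is not singular, then also $R_T(\pi_{N,M})\le CM+C'(T/M)e^{-c'N}$, where $C',c'>0$ depend only on the problem constants and on that law.*

The second bound covers uniform and truncated Gaussian disturbances, for which $\mathcal I=\infty$. For every non-singular law, a horizon of order $\log T$ thus gives ordinary MPC bounded regret.

In place of decay of sensitivity, the proof uses the following result on how fast the terminal cost is forgotten. Let $\mathcal F_\infty$ consist of the functions in $\mathcal F$ with domain $\mathcal X_\infty$. This class is preserved by $\mathcal T$, and all its members have the same feasible inputs, namely those satisfying (1).

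**Theorem 4.2.** *Under Assumptions 2.1–2.3, let $f,f'\in\mathcal F_\infty$ have span at most $\Lambda$, and put $\omega_n=\operatorname{sp}(\mathcal T^nf'-\mathcal T^nf)$. Then for $n\ge1$,*
$$\omega_n\le\frac Cn\exp\Big(-\frac{cn}{1+\mathcal I^{1/3}}\Big).$$
*If the law of $w_t$ is not singular, then also $\omega_n\le C'e^{-c'n}$. The constants are as in Theorem 4.1, but may also depend on $\Lambda$.*

*Proof of Theorem 4.1.* By Lemma 3.2, every $V_k$ has span at most $\Lambda_0=\bar\ell+C_0$. Let
$$n=\lfloor N/6\rfloor,\qquad\delta=2D\rho^n,\qquad\beta=\delta/\gamma.$$
Since $R_T\le T\bar\ell$, we may assume that $N$ is large enough for $n\ge k_0$ and $\beta\le1$.

We first replace the $V_k$, whose domains differ, by functions in $\mathcal F_\infty$. For $x\in\mathcal X_\infty$, let
$$f(x)=\min\{V_n(x'):\|x'-x\|\le\delta\},\qquad f_j=\mathcal T^jf.$$
By (2), $f\in\mathcal F_\infty$ and $\operatorname{sp}f\le\Lambda_0$. Since $f\le V_n$, we have $f_j\le V_{n+j}$. Conversely, we claim that whenever $x\in\mathcal X_\infty$ and $x''+\gamma\mathcal B\subset\mathcal X_f$,
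$$V_{n+j}\big((1-\beta)x+\beta x''\big)\le f_j(x)+\beta(\Lambda_0+j\bar\ell).$$
For $j=0$, let $x'$ attain $f(x)$. The argument on the left equals $(1-\beta)x'+\beta\tilde x$, where $\|\tilde x-x''\|\le\delta/\beta=\gamma$. So $\tilde x\in\mathcal X_f$, and convexity gives the claim. For the induction step, blend an optimal input at $x$ with $Kx''$, using weights $1-\beta$ and $\beta$. This adds at most $\beta\bar\ell$ to the stage cost, and by Assumption 2.3 every successor state has the required form.

Combining the claim with (3) and (4), we get
$$f_j\le V_{n+j}\le f_j+CN\rho^n\quad\text{on }\Omega,\qquad0\le j\le N. \tag{5}$$

Next we bound the cost of the competitors. Let $J=\inf(f_{n+M}-f_n)$. By (1), every safe policy satisfies
$$\mathbb E_t\Big[\sum_{s=t}^{t+M-1}\ell(x_s,u_s)+f_n(x_{t+M})\Big]\ge f_{n+M}(x_t)\ge f_n(x_t)+J .$$
Its expected cost over $T$ steps is therefore at least $\lfloor T/M\rfloor J-C$.

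For MPC, let $\Gamma_k=\sup_{\mathcal X_k}(V_{k+M}-V_k)$. When $M$ divides $t$,
$$\mathbb E_t\sum_{s=t}^{t+M-1}\ell(x_s,u_s)=V_N(x_t)-\mathbb E_tV_{N-M}(x_{t+M})\le V_N(x_t)-\mathbb E_tV_N(x_{t+M})+\Gamma_{N-M}.$$
Summing over complete blocks, and bounding the remaining cost by $M\bar\ell$, gives
$$R_T(\pi_{N,M})\le CM+\lfloor T/M\rfloor(\Gamma_{N-M}-J). \tag{6}$$

It remains to bound $\Gamma_{N-M}$. Put $\omega_n=\operatorname{sp}(f_{n+M}-f_n)$. By monotonicity of $\mathcal T$, we have $f_{j+M}-f_j\le J+\omega_n$ for all $j\ge n$. By (5), for $2n\le k\le N-M$,
$$V_{k+M}-V_k\le\bar J:=J+\omega_n+CN\rho^n\quad\text{on }\Omega.$$
In particular, $\Gamma_{2n}\le\bar J+2\Lambda_0$.

For $x\in\mathcal X_{k+1}$, the input $\kappa_{k+1}(x)$ is also feasible with horizon $k+1+M$. If $x^+$ is the resulting state, then
$$(V_{k+1+M}-V_{k+1})(x)\le\mathbb E(V_{k+M}-V_k)(x^+).$$
Since $\mathbb P(x^+\in\Omega)\ge p_0$, we obtain $(\Gamma_{k+1}-\bar J)_+\le(1-p_0)(\Gamma_k-\bar J)_+$ in the same range of $k$. As $N-M\ge3n$,
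$$\Gamma_{N-M}-J\le\omega_n+CN\rho^n+2\Lambda_0(1-p_0)^n .$$
The last two terms are at most $CN^{-1}e^{-cN}$. Theorem 4.2, applied to $f$ and $f_M$, bounds the first. Substituting in (6) completes the proof. ∎

We turn to Theorem 4.2. The first lemma shows that two optimal trajectories come within distance $\varepsilon$ of each other in time $O(1/\varepsilon)$, provided their terminal costs differ by $O(\varepsilon)$ in span.

**Lemma 4.3.** *Let $f,f'\in\mathcal F_\infty$ and $\omega>0$ satisfy $f\le f'\le f+\omega$. Suppose that all $f_k=\mathcal T^kf$ and $f'_k=\mathcal T^kf'$ are $L$-Lipschitz on $\Omega$. Let $(x_t)$ and $(x'_t)$ be optimal $n$-step trajectories for the terminal costs $f$ and $f'$, started anywhere in $\mathcal X_\infty$ and driven by the same disturbances. Put $d_t=x_t-x'_t$. Let $\tau$ be the first good time $t\le n$ with $L\|d_t\|\le\omega/4$, or $\infty$ if there is none. Then*
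$$\mathbb E[\tau\wedge n]\le\frac1{p_0}\Big(1+\frac{162L^2}{\mu\omega}\Big).$$

*Proof.* We have $f_k\le f'_k\le f_k+\omega$ for all $k$. Define
$$H_t=\omega+f_{n-t}(x_t)+f'_{n-t}(x'_t)-2f_{n-t}\big(\tfrac{x_t+x'_t}2\big).$$
By convexity, $H_t\ge\omega$. The average of the two inputs is feasible at the midpoint. Moreover, $\ell(z)+\ell(z')-2\ell(\frac{z+z'}2)=\frac12\ell(z-z')$ for any state-input pairs $z,z'$. The Bellman equations thus give
$$\mathbb E_tH_{t+1}\le H_t-\tfrac\mu2\|d_t\|^2,\qquad t<n. \tag{7}$$
By Jensen's inequality,
$$\mathbb E_t\frac1{H_{t+1}}\ge\frac1{H_t}+\frac{\mu\|d_t\|^2}{2H_t^2}.$$

At a good time $t<\tau$, both states lie in $\Omega$, so $H_t\le2\omega+L\|d_t\|\le9L\|d_t\|$. The last term above is then at least $\mu/(162L^2)$. Since $0<1/H_t\le1/\omega$, the expected number of good times before $\tau\wedge n$ is at most $162L^2/(\mu\omega)$. By Wald's identity, the expected number of good times up to and including $\tau\wedge n$ is at least $p_0\mathbb E[\tau\wedge n]$. ∎

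The second lemma shows that the disturbance erases a small initial difference.

**Lemma 4.4.** *In the setting of Lemma 4.3, take $f'=f$ and suppose $\mathcal I<\infty$. Fix an optimal Markov policy and a Borel function $\varphi:\mathcal X_\infty\to[0,1]$. Put $\varphi_t(x)=\mathbb E[\varphi(x_n)\mid x_t=x]$. Then for $t\le n-2$ and $x,x'\in\Omega$,*
$$|\varphi_t(x)-\varphi_t(x')|\le\frac1{n-t-1}\sqrt{\frac{\mathcal IL\|x-x'\|}{2\mu}} .$$

*Proof.* Start the two trajectories at $x$ and $x'$ at time $t$. Put
$$H(x,x')=f_{n-t}(x)+f_{n-t}(x')-2f_{n-t}\big(\tfrac{x+x'}2\big).$$
Summing (7) gives
$$\sum_{s=t}^{n-1}\mathbb E\|d_s\|^2\le\frac2\mu H(x,x'). \tag{8}$$

Fix $s$ with $t<s<n$, and condition on the history at time $s-1$. The difference $d_s$ is then determined, and the densities $g_s,g'_s$ of $x_s,x'_s$ are translates of each other by $d_s$. Hence
$$h_s:=\big\|\sqrt{g_s}-\sqrt{g'_s}\big\|_{L^2}\le\tfrac12\sqrt{\mathcal I}\,\|d_s\|.$$
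Let $e_s=|\int\varphi_s(g_s-g'_s)|$. For every constant $b$, the Cauchy–Schwarz inequality gives
$$e_s\le h_s\big(\|\varphi_s-b\|_{L^2(g_s)}+\|\varphi_s-b\|_{L^2(g'_s)}\big).$$
The choice $b=1/2$ gives $e_s\le h_s$. Let $v_s,v'_s$ be the standard deviations of $\varphi_s$ under the two densities. The choice $b=\int\varphi_sg_s$ gives
$$e_s\le h_s(v_s+v'_s+e_s)\le h_s(v_s+v'_s)+h_s^2 .$$

The processes $\varphi_s(x_s)$ and $\varphi_s(x'_s)$ are martingales with values in $[0,1]$. Therefore $|\varphi_t(x)-\varphi_t(x')|\le\mathbb Ee_s$ for every $s$, and both $\sum_s\mathbb Ev_s^2$ and $\sum_s\mathbb E(v'_s)^2$ are at most $1/4$. Summing over $s$, and using Cauchy–Schwarz and (8), we obtain
$$(n-t-1)|\varphi_t(x)-\varphi_t(x')|\le\sqrt{\frac{\mathcal IH(x,x')}{2\mu}}+\frac{\mathcal IH(x,x')}{2\mu}. \tag{9}$$

Now divide the segment $[x,x']\subset\Omega$ into $m$ equal pieces, and let $H^{(i)}$ be the value of $H$ at the endpoints of the $i$-th piece. The increments of $f_{n-t}$ over the $2m$ half-pieces are nondecreasing, and each is at most $L\|x-x'\|/(2m)$ in absolute value. The numbers $H^{(i)}$ are differences of disjoint pairs of consecutive increments. Thus
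$$\sum_iH^{(i)}\le\frac{L\|x-x'\|}m,\qquad\sum_i\sqrt{H^{(i)}}\le\sqrt{L\|x-x'\|}.$$
Apply (9) to each piece, sum, and let $m\to\infty$. ∎

*Proof of Theorem 4.2.* The sequence $\omega_n$ is nonincreasing. Every value function used below is an iterate of a convex combination of iterates of $f$ and $f'$. By Lemma 3.2 and (4), all are $L$-Lipschitz on $\Omega$ with $L=(\Lambda+2C_0)/r_0$. Write the bound of Lemma 4.3 as $\mathbb E[\tau\wedge n]\le C_1(1+1/\omega)$.

*The rate $1/n$.* Suppose that $\omega_0\le\omega$, and add a constant to $f'$ so that $f\le f'\le f+\omega$. Put $\delta_k=f'_k-f_k$, which takes values in $[0,\omega]$. An input optimal for one problem is feasible for the other. So, for the trajectories of Lemma 4.3, $\delta_{n-t}(x_t)$ is a submartingale and $\delta_{n-t}(x'_t)$ is a supermartingale. At time $\tau\le n$, their difference is at most $2L\|d_\tau\|\le\omega/2$. Optional stopping gives
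$$\delta_n(x_0)-\delta_n(x'_0)\le\frac\omega2+\omega\,\mathbb P(\tau>n)\le\frac{3\omega}4\qquad\text{if }n\ge4C_1(1+1/\omega).$$
Apply this successively to the iterates, with $\omega=2\Lambda(3/4)^j$ for $j=0,1,\dots$ The $j$-th level is reached within $C(4/3)^j$ steps. Hence $\omega_n\le C/n$.

*Mixing when $\mathcal I<\infty$.* Consider a single terminal cost, with $\varphi_t$ as in Lemma 4.4. Let $n\ge\max(16C_1,4)$, and apply Lemma 4.3 with $f'=f$ and $\omega=16C_1/n$. Then $\mathbb P(\tau>n/2)\le1/4$. On $\{\tau\le n/2\}$, Lemma 4.4 gives
$$|\varphi_\tau(x_\tau)-\varphi_\tau(x'_\tau)|\le\sqrt{\frac{32C_1\mathcal I}{\mu n^3}}.$$
For some $n=n_*\le C(1+\mathcal I^{1/3})$, this is at most $1/4$. Optional stopping then yields $\operatorname{sp}\varphi_0\le\alpha:=1/2$.

*Mixing for a non-singular law.* Let $a>0$ be the mass of the absolutely continuous part of the law. Translation is continuous in $L^1$. So there is $\varepsilon>0$ such that the laws of $w$ and $w+d$ are within total variation distance $1-a/2$ whenever $\|d\|\le\varepsilon$.

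Apply Lemma 4.3 with $f'=f$ and $\omega=2\mu\varepsilon^2$, and choose $n=n_*\ge4$ large enough that $\mathbb P(\tau\le n/2)\ge1/2$. On this event, $d_{\tau+1}$ is determined at time $\tau$. Inequality (8), which does not use $\mathcal I<\infty$, gives
$$\|d_{\tau+1}\|^2\le2L\|d_\tau\|/\mu\le\varepsilon^2.$$
Hence $|\varphi_\tau(x_\tau)-\varphi_\tau(x'_\tau)|\le1-a/2$ on this event, and $\operatorname{sp}\varphi_0\le\alpha:=1-a/4$.

*From mixing to contraction.* For $s\in[0,1]$, let
$$\Psi_x(s)=\big(\mathcal T^{n_*}(f+s(f'-f))\big)(x).$$
This is a minimum, over policies, of affine functions of $s$ with bounded slopes. It is therefore concave and Lipschitz. Wherever it is differentiable, its derivative equals $\mathbb E(f'-f)(x_{n_*})$ under any optimal policy. Apply the mixing bound to a rescaling of $f'-f$. It gives $|\Psi'_x(s)-\Psi'_{x'}(s)|\le\alpha\omega_0$ for almost every $s$, and integration yields $\omega_{n_*}\le\alpha\omega_0$.

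The same argument applies to the iterates, so $\omega_{k+n_*}\le\alpha\omega_k$ for all $k$. This proves the bound for non-singular laws. For the first bound, use the rate $1/n$ over the first $\lceil n/2\rceil$ steps and, if $\mathcal I<\infty$, the contraction over the remaining ones. ∎

## 5. A Worst-Case Example

We use one state and six inputs $u=(s,v,m_0,m_1,m_2,m_3)$, with identity cost matrices. For $\lambda\in[1,1.1]$ and $\bar\lambda=(1+\lambda)/2$, the dynamics are
$$x_{t+1}=-\lambda(x_t-s_t)+\bar\lambda v_t+w_t,\qquad x_0=5/4 .$$
The set $\mathcal C$ is given by
$$|x|\le2,\qquad|s|\le1,\qquad|v|\le3,\qquad|m_0-20x+s|\le1,$$
$$|m_i-2s|+h_i\le1\qquad(i=1,2,3),$$
where $h_1=0.1|v|$, $h_2=-0.09v$ and $h_3=0.18(x-s)$. It is a compact polytope with the origin in its interior.

The disturbance is $w_t=\xi_t+\sigma\eta_t$, with $\sigma\in[0,1/8]$. Here $\xi_t$ is uniform on $\{-1,1\}$, and $\eta_t$ is independent of it with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. Thus $\mathcal I=\pi^2/\sigma^2$, which is infinite for $\sigma=0$.

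Take $\mathcal W=[-1.5,1.5]$ and $\mathcal X_f=[-2,2]$. The gain $K$ sets $v=x$, $m_0=20x$ and the other inputs to zero, so that $A+BK=(1-\lambda)/2$. The terminal weight is the usual solution of the Lyapunov equation, $P=402/(1-(A+BK)^2)$. Assumptions 2.1–2.3 hold with problem constants independent of $\lambda$ and $\sigma$.

Write $\Delta_{N,M}=\liminf_{T\to\infty}R_T(\pi_{N,M})/T$.

**Theorem 5.1.** *There are absolute constants $c,C,\sigma_0>0$ such that the following hold for this family.*

1. *If $N\ge10$, $\lambda=1+1/N$ and $0\le\sigma\le10^{-6}N^{-3/2}$, then $\Delta_{N,1}\ge c/N$.*
2. *If $\lambda=1$ and $\sigma=0$, then $\Delta_{N,M}\ge c/N^2$ for all $1\le M\le N$.*
3. *If $\lambda=1$ and $0<\sigma\le\sigma_0$, then $\liminf_{N\to\infty}N^{-1}\log\Delta_{N,1}\ge-C\mathcal I^{-1/3}$.*

Part 1 matches Theorem 4.1 for ordinary MPC, for all horizons up to a constant multiple of $\mathcal I^{1/3}$. Part 2 matches it for $M=\lfloor N/2\rfloor$, and shows that exponential convergence can fail on a single fixed system. Part 3 matches the exponential rate.

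The constraints are designed so that the controller cancels the jumps $\xi_t$. What remains is a mode with eigenvalue $-\lambda$, whose correction has a cost proportional to its size. Such problems are classically related to optimal stopping (Karatzas & Shreve, 1984) and have a no-action band of width of order $\sigma^{2/3}$ (Dixit, 1991). We prove the facts we need directly.

*Proof.* In all three parts, $\lambda^k\le e$ for $k\le N$.

**Reduction.** Let $x=\xi+a$, with $\xi=\pm1$ and $|a|\le1/4$. Prescribe the mean next state $y$, with $|y|\le1/8$. We claim that the cheapest input has $s=\xi$.

For given $s$, we have $v=(y+\lambda(x-s))/\bar\lambda$. The least stage cost is
$$x^2+s^2+v^2+(|20x-s|-1)_+^2+\sum_{i=1}^3(2|s|-1+h_i)_+^2 .$$
This is convex on the feasible interval of $s$, being a partial minimum of a convex problem. At $s=\xi$, we have $|v|\le0.4$ and $|h_i|\le0.05$. When $s$ moves inward from $\xi$, the fourth term increases at rate at least $26$. The other terms together change at rate at most $2+0.84+3\cdot4.62<17$. This proves the claim.

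Put $\nu=\bar\lambda v=y+\lambda a$. Expanding the cost at $s=\xi$ gives
$$5\bar\lambda\,\ell=5\bar\lambda(329+722\xi a)-0.9(y-a)+\big[qa^2+|\nu|+r\nu^2\big], \tag{10}$$
where $q\in[2000,2200]$ and $r\in[4,6]$ depend only on $\lambda$. We call the bracket the *reduced cost*.

Consider a policy that uses these cheapest inputs and keeps $|y_t|\le1/8$. It becomes safe for all of $\mathcal W$ if it switches to $K$ after any disturbance outside the support. Along its trajectory, $a_{t+1}=y_t+\sigma\eta_t$ and $x_{t+1}=\xi_t+a_{t+1}$. In (10), the term $\xi a$ has mean zero after time $0$, and $y-a$ telescopes in expectation. Hence $5\bar\lambda\Delta_{N,M}$ is at least the long-run excess reduced cost of MPC over any such policy, provided MPC is itself of this form. We now check that it is.

Let $\bar P=5\bar\lambda P\in[2000,2200]$. On $\mathbb R$, define
$$U_0(a)=\bar Pa^2-0.9a,\qquad G_k(y)=\mathbb EU_k(y+\sigma\eta),$$
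$$U_{k+1}(a)=qa^2+\min_\nu\big[|\nu|+r\nu^2+G_k(\nu-\lambda a)\big].$$
Let $\epsilon_k=(-1)^k$, $p_k(y)=-\frac{d}{dy}G_k(\epsilon_ky)$ and $\psi(t)=\operatorname{sgn}(t)(|t|-1)_+/(2r)$. For a continuous, strictly decreasing $p$, let $\tilde p(z)$ be the unique solution $t$ of $t=p(z+\psi(t))$. The optimality condition, the envelope theorem and the symmetry of $\eta$ give
$$p_0(y)=0.9-2\bar Py,\qquad p_{k+1}(y)=-2qy+\lambda\mathbb E\,\tilde p_k(\lambda(y+\sigma\eta)). \tag{11}$$
The minimizer in $U_{k+1}(a)$, with $y=\nu-\lambda a$, satisfies
$$\epsilon_k\nu=\psi(p_k(\epsilon_ky))=\psi(\tilde p_k(-\epsilon_k\lambda a)). \tag{12}$$

Monotonicity of $p$ and $\psi$ gives the following facts.

- **(a)** We have $\tilde p\ge\min(1,p)$, and $\tilde p=p$ wherever $|p|\le1$.
- **(b)** If $p\le p^*\le p+b$ for a constant $b$, then $\tilde p\le\widetilde{p^*}\le\tilde p+b$.
- **(c)** The map $\psi(\tilde p(z))$ is nonincreasing and $z+\psi(\tilde p(z))$ is nondecreasing, so both are 1-Lipschitz. Hence $\tilde p$ is decreasing, with Lipschitz constant at most that of $p$.

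The reflection $p_k^-(y)=-p_k(-y)$ obeys the same recursion as $p_k$, starting from $p_0-1.8$. By (b),
$$0\le p_k-p_k^-\le1.8\lambda^k,\qquad\text{so that}\qquad0\le p_k(0)\le0.9\lambda^k. \tag{13}$$

Each $p_k$ decreases at rate at least $4000$. For $|a|\le1/4$, equations (12) and (13) therefore imply
$$4000|y|-3\le|p_k(\epsilon_ky)|\le1+2r|\nu|\le1+12(|y|+0.3),$$
and so $|y|<1/8$.

It follows by induction that, for $k\le N$ and $|a|\le1/4$,
$$5\bar\lambda V_k(\xi+a)=U_k(a)+0.9a+c_k\xi a+c'_k$$
with constants $c_k,c'_k$. The case $k=0$ is immediate. Given the identity for $k$, equation (10) shows that the true objective, times $5\bar\lambda$, agrees with the reduced objective on $|y|\le1/8$, up to terms independent of $y$. The reduced minimizer is interior to this interval, so by convexity it is the true minimizer. Thus $\kappa_{k+1}$ is described by (12).

**Part 1.** Let $c_0=10^{-6}$, $k=N-1$ and $y=c_0/N$. Define $Y_0=y$ and $Y_{j+1}=\lambda(Y_j+\sigma\eta_j)$. Then $Y_j=\lambda^j(y+S_j)$, where $S_j$ is a martingale starting at zero with increments at most $\sigma$ in absolute value.

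Let $\tau$ be the first $j\in\{1,\dots,k\}$ with $p_{k-j}(Y_j)\ge1$, or $k$ if there is none. Iterating (11) with (a) gives
$$p_k(y)\ge\mathbb E\Big[\lambda^\tau\min\big(1,p_{k-\tau}(Y_\tau)\big)-2q\sum_{j<\tau}\lambda^jY_j\Big].$$
We have $\lambda^\tau\ge1+\tau/N$. The minimum equals $1$ unless $\tau=k$. In that case it is at least $0.87$, because $|Y_k|\le6c_0$. Also, $\mathbb P(\tau=k)\le\frac{10}9\mathbb E\tau/N$ and
$$\mathbb E\sum_{j<\tau}|S_j|\le(\mathbb E\tau)^{1/2}\Big(\sum_{j<k}\mathbb ES_{j\wedge\tau}^2\Big)^{1/2}\le\sigma\sqrt N\,\mathbb E\tau\le\frac{c_0\mathbb E\tau}N .$$
Consequently,
$$p_{N-1}(c_0/N)\ge1+\frac{\mathbb E\tau}N\Big(1-\tfrac{10}9(0.13)e-4qe^2c_0\Big)\ge1+\frac1{2N}.$$

By (12), at every time either $|\nu_t|\ge1/(4rN)$ or $\epsilon_{N-1}y_t>c_0/N$. If the second alternative holds at both $t$ and $t+1$, then
$$|\nu_{t+1}|=|y_{t+1}+\lambda(y_t+\sigma\eta_t)|\ge c_0/N.$$
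Thus $|\nu_t|+|\nu_{t+1}|\ge c_0/N$ for all $t$, and MPC has average reduced cost at least $c_0/(2N)$. The policy $y_t=0$ has average reduced cost at most $1.2\sigma\le0.4c_0/N$. This proves part 1.

**Part 2.** By (11) and (c), $p_k$ is $4400N$-Lipschitz for $k<N$. By (13), $|p_k|\le1$ on $[-b,b]$, where $b=1/(44000N)$. So $|y_t|\le b$ forces $\nu_t=0$, and hence $|y_t|=|a_t|$. Since $a_{t+1}=y_t$ and $a_0=1/4$, induction gives $|a_t|>b$ for all $t$. MPC thus pays a reduced cost of at least $qb^2$ at every step. The policy $y_t=0$ pays none after the first step.

**Part 3.** We first show that the no-action band is wide. Let $D_k=-p'_k$ and $\tilde D_k=-\tilde p'_k$, defined almost everywhere. On the interval where $|p_k|\le1$, these functions agree and have integral $2$. Outside it, (c) gives $\tilde D_k\le2r\le D_k$. Differentiating (11) and iterating, we find
$$D_{k+m}(y)\le2qm+\mathbb E\tilde D_k\Big(y+\sigma\sum_{i=1}^m\eta_i\Big)\le2qm+2r+\frac C{\sigma\sqrt m}.$$
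The last step uses the local limit theorem, by which the density of $\sum_{i\le m}\eta_i$ is $O(m^{-1/2})$. Take $m=\lceil\sigma^{-2/3}\rceil$, and use $D_k\le2\bar P+2qk$ for $k<m$. It follows that every $p_k$ is $S$-Lipschitz, with $S=C\sigma^{-2/3}$. By (13), both $|p_k|$ and $|p_k^-|$ are at most $1$ on $[-b,b]$, where now $b=1/(10S)$. Choose $\sigma_0$ so that $b\ge2\sigma$.

Next we show that the asymmetry of $p_k$ decays slowly. Put $\delta_k=p_k-p_k^-$ and $\tilde\delta_k=\tilde p_k-\tilde p_k^-$. Both are nonnegative, they agree on $[-b,b]$, and
$$\delta_{k+1}(y)=\mathbb E\tilde\delta_k(y+\sigma\eta).$$
The function $\chi(y)=\cos(\pi y/(2b))$ is nonpositive for $b\le|y|\le2b$. It satisfies $\mathbb E\chi(y+\sigma\eta)=\varrho\chi(y)$, where $\varrho=\mathbb E\chi(\sigma\eta)\ge\exp(-C\sigma^{2/3})$. By induction, $\delta_k\ge1.8\varrho^k\chi$ on $[-b,b]$. In particular, $\delta_k\ge\varrho^k$ on $[-\sigma,\sigma]$.

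To extend this bound, fix $z$ and put $y^-=z+\psi(\tilde p_k^-(z))$. This map fixes $0$, so (c) gives $|y^-|\le|z|$. Since $p_k$ is $S$-Lipschitz and $\psi$ is 1-Lipschitz, we have $\tilde\delta_k(z)\ge\delta_k(y^-)-S\tilde\delta_k(z)$. For every $\zeta\ge\sigma$, it follows that
$$\min_{|y|\le\zeta+\sigma/2}\delta_{k+1}(y)\ge\frac{\mathbb P(\eta\ge1/2)}{1+S}\min_{|y|\le\zeta}\delta_k(y).$$
After $\lceil1/\sigma\rceil$ applications, we obtain $\tilde\delta_k\ge c_\sigma\varrho^k$ on $[-1/4,1/4]$ for all large $k$. Here and below, $c_\sigma>0$ depends only on $\sigma$.

Finally, we convert this asymmetry into cost. Let $\nu(a)$ be the feedback (12) with $k=N-1$, and let $\nu^-(a)=-\nu(-a)$. The latter is given by (12) with $p_k^-$ in place of $p_k$. The form of $\psi$ implies
$$|\nu(a)-\nu^-(a)|\ge\min\big(|\nu(a)|,c_\sigma\varrho^N\big),\qquad|a|\le1/4. \tag{14}$$

Run $\nu$ from $a_0$ and $\nu^-$ from $-a_0$, with the same $\eta_t$. By symmetry, the two runs have equal expected reduced costs. The policy that chooses the average of their values of $y_t$ follows their midpoint from time $1$ on. By strong convexity, and since $\nu^-$ is 1-Lipschitz, its expected reduced cost at time $t\ge1$ is below that of MPC by at least
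$$\mathbb E\big[(a_t-a_t^-)^2+(\nu_t-\nu_t^-)^2\big]\ge\tfrac12\mathbb E\big(\nu(a_t)-\nu^-(a_t)\big)^2. \tag{15}$$

The sequence $(-1)^ta_t$ stays in $[-1/4,1/4]$ and has increments $(-1)^{t+1}(\nu_t+\sigma\eta_t)$. In any window of $m=\lceil4/\sigma\rceil$ steps, the disturbance terms sum to at least $2$ with probability at least $\mathbb P(\eta\ge1/2)^m$. On that event, $|\nu_t|\ge1/m$ at some time in the window. With (14) and (15), this gives $\Delta_{N,1}\ge c_\sigma\varrho^{2N}$ for all large $N$. Since $\mathcal I=\pi^2/\sigma^2$, part 3 follows. ∎

## 6. Conclusions

Under Assumptions 2.1–2.3, ordinary stochastic MPC is within $\varepsilon$ of the optimal constrained average cost, for small $\varepsilon$, once its horizon is of order
$$\min\big\{1/\varepsilon,\ (1+\mathcal I^{1/3})\log(1/\varepsilon)\big\}.$$
If the disturbance has a density and the horizon is a large enough multiple of $\log T$, expected regret against this oracle and against the best safe policy differ by a constant. With discrete disturbances, the loss per step can be of order $1/N$. Advancing the horizon in blocks lowers the worst case to order $1/N^2$.

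Some questions remain open. The system attaining the rate $1/N$ depends on $N$. For ordinary MPC on one fixed system, our bounds place the slowest possible rate between $1/N^2$ and $1/N$. We also do not know whether the interior condition in Assumption 2.2 can be removed. Finally, we assumed that the finite-horizon problem is solved exactly, so the additional loss from tube or scenario approximations needs a separate analysis.
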